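# Divergence of Multi-Layer VAMP in Deep Random Networks under Every Damping Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-layer vector approximate message passing (ML-VAMP) estimates the signals in a deep generative network from its output. For rotationally invariant weights, a state evolution predicts its error at each fixed iteration, and uniqueness of the fixed point serves as a test of Bayes optimality. This paper shows that these guarantees cannot be upgraded to convergence. We construct networks with Haar weights whose state evolution has a unique, stable fixed point with arbitrarily small error. On these networks, ML-VAMP with correctly matched estimators reaches an arbitrarily large error, with high probability, within $O(\log N)$ iterations, where $N$ is the width. One network defeats every damping factor. Without damping, we determine the number of iterations for which the state evolution is valid to within a factor of about two. For $L$ layers it is of order $(\log N)/L$.

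## I. Introduction

### A. Inference in Deep Networks with ML-VAMP

Consider a stochastic network that alternates affine and separable layers,
$$
z^0_\ell=W_\ell z^0_{\ell-1}+b_\ell+\xi_\ell\quad(\ell\text{ odd}),\qquad z^0_\ell=\phi_\ell(z^0_{\ell-1},\xi_\ell)\quad(\ell\text{ even}).\tag{1}
$$
The parameters are known, and the task is to recover the input and hidden signals from $y=z_L^0$. Pandit, Sahraee-Ardakan, Rangan, Schniter and Fletcher [1] proposed ML-VAMP for this task. For rotationally invariant weights, they showed that its mean-squared error (MSE) at a fixed iteration $k$ follows a state evolution (SE) as $N\to\infty$. With matched minimum-MSE (MMSE) estimators and a unique SE fixed point, the limiting error equals the replica prediction for the optimum.

### B. Beyond a Fixed Number of Iterations

These results let $N\to\infty$ before $k\to\infty$. In practice $N$ is fixed, and the algorithm is run until it settles, with damping if necessary. A finite-dimensional analysis is suggested in [1, Sec. I-D]. We ask how many iterations such an analysis can cover, and whether enough damping ensures convergence when the optimality test is passed.

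### C. Main Contributions

We answer both questions with one family of networks. The activation can be as mild as a multiple of $z+a\tanh z$, with $a$ arbitrarily small.

- The estimators meet the regularity conditions of [1], and the SE has exactly one fixed point, which is stable (Theorem 1).
- Errors parallel to the signal obey a second recursion, which the SE does not track. Beyond a fixed depth, it is unstable for every damping factor (Theorem 2).
- The actual algorithm inherits this instability. Even when started at the SE fixed point, it reaches a large error in $O(\log N)$ iterations (Theorem 3, the main result).
- Without damping, the SE remains accurate for essentially half of the number of iterations in that bound (Theorem 4).

Thus a finite-dimensional theorem under the hypotheses of [1] cannot in general cover more than order $(\log N)/L$ iterations. This does not contradict the fixed-iteration results of [1].

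### D. Prior Work

Finite-sample analyses reach about $\log N/\log\log N$ iterations for AMP [2] and for VAMP and generalized VAMP [3]. Reeves [4] reaches $o(\log N)$ for general first-order methods with Gaussian matrices, and shows that this scale cannot be improved in that generality. Much longer horizons are known for particular inference problems [5]. Our obstruction applies to the matched algorithm at a unique, stable fixed point.

The closest work is by Caltagirone, Krzakala and Zdeborová [6]. They argued heuristically that an extra order parameter destabilizes Bayes-optimal AMP when the matrix entries have nonzero mean. They found no such instability for zero mean. The idea of an unstable direction transverse to the matched SE is theirs. Here that direction arises with exactly Haar weights, its growth is driven by depth, and the divergence is proved.

Sufficient damping makes generalized AMP converge on Gaussian problems with any matrix [7]. Our problems are nearly Gaussian, yet no damping factor suffices. Instability of single-layer VAMP under model mismatch is studied in [8], and alternatives to plain damping in [9].

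We use several known techniques: strong asymptotic freeness [10], [11], a Haagerup-type inequality [12], the treatment of outliers as finite-rank perturbations [13], and the analysis of zeros of recursively defined polynomials [14]. The proof of Theorem 4 adapts the coupling of [4], with sequential Haar sampling [15] and the perturbation device of [16].

## II. The Network and the Algorithm

### A. Problem Formulation

Throughout, $Z$ is standard normal. Let $\phi\in C^2$ satisfy $0<\inf\phi'\le\sup\phi'<\infty$, $\sup|\phi''|<\infty$ and $\mathbb E\phi(Z)^2=1$. Fix a signal-to-noise parameter $\nu>0$, and set
$$
\sigma(z)=\frac{\nu\phi'(z)^2}{1+\nu\phi'(z)^2},\quad t=\mathbb E\sigma(Z),\quad \chi=\frac{\nu(1-t)}t,\quad
\tau=\sqrt{\frac{\sigma(1-\sigma)}{t(1-t)}},\quad \rho=\frac{\sigma-t}{\sqrt{t(1-t)}}.
$$
Then
$$
\mathbb E\rho(Z)=0,\qquad \mathbb E\tau(Z)^2+\mathbb E\rho(Z)^2=1.\tag{2}
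$$
Also define
$$
T=\mathbb E[Z\phi(Z)\tau(Z)],\quad \kappa_1=\mathbb E[Z^2\rho(Z)],\quad \kappa_2=\mathbb E[\phi(Z)^2\rho(Z)],\quad \kappa=\kappa_1\kappa_2 .
$$

**Assumption 1.** $T>1$ and $\kappa>0$.

We make this assumption throughout. Examples are given in Section IV-B.

The network has $d\ge2$ hidden nonlinear layers and $L=2d+2$ layers in total, all of width $N$. For $j=1,\dots,d$,
$$
\begin{aligned}
z_1^0&=\varepsilon W_1z_0^0+b, & z^0_{2j}&=\phi(z^0_{2j-1})+\varepsilon^{3/2}\xi_{2j},\\
z^0_{2j+1}&=W_{2j+1}z^0_{2j}, & y&=z^0_{L-1}+\varepsilon(\nu\chi^{d-1})^{-1/2}\xi_L .
\end{aligned}\tag{3}
$$
Here $W_\ell=V_\ell V_{\ell-1}$ with Haar orthogonal $V_\ell$. The input $z_0^0$, the known bias $b$ and the noise $\xi_L$ are standard Gaussian. The entries of $\xi_{2j}$ have density $e^{-|\xi|}/2$. All these objects are independent.

The constant $\varepsilon>0$ is small but does not depend on $N$. It keeps the signals near the known *reference signals*
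$$
\bar z_1=b,\qquad \bar z_{2j}=\phi(\bar z_{2j-1}),\qquad \bar z_{2j+1}=W_{2j+1}\bar z_{2j},
$$
so the inference problem is nearly linear and Gaussian. The Laplace noise serves only to keep the estimators uniformly Lipschitz.

### B. The Damped ML-VAMP Algorithm

Layer $\ell$ receives two messages and forms the belief
$$
p(z_\ell\mid z_{\ell-1})\exp\Big(-\tfrac{\gamma^+_{\ell-1}}2\|z_{\ell-1}-r^+_{\ell-1}\|^2-\tfrac{\gamma^-_\ell}2\|z_\ell-r^-_\ell\|^2\Big).
$$
Let $\hat z^+_\ell$ be the mean of $z_\ell$ under this belief, and let $\alpha$ be $\gamma_\ell^-$ times its average coordinate variance. The forward update is
$$
r^+_\ell=\frac{\hat z^+_\ell-\alpha r^-_\ell}{1-\alpha},\qquad \gamma^+_\ell=\gamma^-_\ell\,\frac{1-\alpha}{\alpha}.\tag{4}
$$
The backward update is symmetric and uses the mean $\hat z^-_{\ell-1}$. An iteration is a forward pass followed by a backward pass.

In (3), the orthogonal layers simply rotate messages. The messages $r_1^+=b$ and $r^-_{L-2}=W_{L-1}^{\mathsf T}y$ and their precisions are constant. Only messages with $2\le\ell\le L-3$ take part in feedback. The input estimate after iteration $k$ and its error are
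$$
\hat z_{k0}=\varepsilon^{-1}W_1^{\mathsf T}(\hat z^-_{k1}-b),\qquad \mathrm{MSE}_k=\|\hat z_{k0}-z_0^0\|^2/N .
$$

*Damping* replaces an update by
$$
r\leftarrow(1-\theta)r+\theta r^{\rm new},\qquad \gamma\leftarrow(1-\theta')\gamma+\theta'\gamma^{\rm new},
$$
where $\theta\in(0,1]$ and $\theta'\in[0,1]$. We allow two conventions: damping all the feedback messages ($m=2$), or only those emitted by nonlinear layers ($m=1$). The choice $\theta=\theta'=1$ is the algorithm of [1]. The choice $\theta'=0$ freezes the precisions.

## III. Fixed Points and Their Stability

### A. The State Evolution

The matched SE replaces the average variance in (4) by a scalar MMSE. At a nonlinear layer, the input is $z=r^++\mathcal N(0,1/\gamma^+)$, where $r^+$ is an independent centered Gaussian chosen so that $z$ has the second moment given by (3). The output is $z'=\phi(z)+\varepsilon^{3/2}\xi$, and $r^-=z'+\mathcal N(0,1/\gamma^-)$. The outgoing precisions are
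$$
\gamma^+_{\rm out}=\frac1{\mathrm{mmse}(z'\mid r^\pm)}-\gamma^-,\qquad \gamma^-_{\rm out}=\frac1{\mathrm{mmse}(z\mid r^\pm)}-\gamma^+ .\tag{5}
$$

**Theorem 1.** *Fix $d$. For all small $\varepsilon$, the MMSE estimation functions and their derivatives are uniformly Lipschitz in the sense of [1]. The SE has exactly one fixed point $\bar\gamma$, and its Jacobian there has spectral radius less than one. The predicted input MSE $\mathcal E$ tends to $1-t$ as $\varepsilon\to0$.*

*Proof.* See Appendix B.

The *matched start* sets all precisions to $\bar\gamma$. It initializes the backward feedback messages as $r_\ell^-=z_\ell^0+\mathcal N(0,I/\bar\gamma^-_\ell)$, with independent noise. This is the form of initialization assumed in [1, Thm. 3], and the SE then predicts the error $\mathcal E$ at every iteration. Forward messages start at $\bar z_\ell$, which matters only if $\theta<1$.

### B. Errors Parallel to the Signal

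After linearization and scaling, a nonlinear layer transmits each coordinate of a message with gain $\tau$ and reflects it with gain $\pm\rho$. By (2), the energy of a generic error is conserved. However, $\tau$ and $\rho$ depend on the reference signal, and each weight matrix maps one reference signal exactly to the next. An error parallel to that signal is therefore transmitted with gain $T$, in both directions.

To describe such errors, replace each feedback message by a scalar and the two constant messages by zero. A nonlinear layer with forward input $u$ and backward input $w$ emits
$$
Tu+\kappa_2w\ \text{ forward},\qquad Tw-\kappa_1u\ \text{ backward},\tag{6}
$$
and linear layers copy their inputs. Let $\lambda(\theta)$ be the spectral radius of one damped iteration of this scalar system.

**Theorem 2.** *There is $d_0$ such that, for each $d\ge d_0$ and $m\in\{1,2\}$, some $c_d>0$ satisfies*
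$$
\lambda(\theta)\ge1+c_d\theta\qquad\text{for all }\theta\in(0,1].
$$
*Moreover, $\kappa T^{2d-4}\le\lambda(1)\le CT^{2d}$, with $C$ independent of $d$.*

*Proof.* See Appendix C.

## IV. Analysis in Finite Dimension

### A. The Breakdown Time

We write w.h.p. for "with probability tending to one as $N\to\infty$".

**Theorem 3.** *Fix $d\ge d_0$, $R>0$ and $\beta>1/2$. There is $\varepsilon_0>0$ such that the following holds for every $\varepsilon<\varepsilon_0$. For every $m\in\{1,2\}$, $\theta\in(0,1]$ and $\theta'\in[0,1]$, ML-VAMP from the matched start satisfies, w.h.p.,*
$$
\mathrm{MSE}_k>R\qquad\text{for some } k\le\frac{\beta\log N}{\log\lambda(\theta)} .
$$

*Proof.* See Appendix E.

The zero estimator has MSE 1, so the error can be far worse than that of ignoring the data. Since $\varepsilon_0$ does not depend on the damping, a single network serves for all damping factors.

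**Theorem 4.** *Fix $d\ge d_0$ and $0<\beta<1/4$. For all small $\varepsilon$, with $\theta=1$ and any $\theta'$, ML-VAMP from the matched start satisfies*
$$
\max_{1\le k\le\beta\log N/\log\lambda(1)}|\mathrm{MSE}_k-\mathcal E|\to0\quad\text{in probability.}
$$

*Proof.* See Appendix F.

By Theorem 2, $\log\lambda(1)=L\log T+O(1)$. For deep networks, the undamped SE therefore breaks down between roughly
$$
\frac{\log N}{4L\log T}\quad\text{and}\quad\frac{\log N}{2L\log T}\quad\text{iterations.}
$$

### B. Examples

*Weak saturation.* Let $\phi\propto z+a\tanh z$ with $a>0$, and put $\psi=\operatorname{sech}^2-\mathbb E\operatorname{sech}^2Z$. Uniformly in $z$,
$$
\phi'=1+a\psi+O(a^2),\qquad \tau=1+a\tfrac{1-\nu}{1+\nu}\psi+O(a^2).
$$
Since $\mathbb E[Z\phi(Z)]=\mathbb E\phi'(Z)=1+O(a^2)$,
$$
T=1+a\tfrac{1-\nu}{1+\nu}\operatorname{Cov}(Z^2,\operatorname{sech}^2Z)+O(a^2).
$$
The covariance is negative, so $T>1$ for every $\nu>1$ and all small $a$. Also, $\rho$ is centered and strictly decreasing in $|z|$, so $\kappa_1,\kappa_2<0$. Thus Assumption 1 holds. For large $\nu$, the SE predicts an error below $1/R$, while the actual error exceeds $R$.

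*Sparse rectifiers.* Let $\phi\propto(z-z_*)_+$ with $z_*>0$. Then $\kappa_1,\kappa_2>0$, and as $\nu\to0$,
$$
T^2\to\frac{\Pr(Z>z_*)}{\Pr(Z>z_*)-z_*\mathbb E(Z-z_*)_+}>1 .
$$
By continuity, sufficiently close smooth and slightly leaky approximations of $\phi$ satisfy all our assumptions at small $\nu$.

## V. Conclusion

A unique, stable SE fixed point does not make ML-VAMP stable, even with matched estimators and Haar weights. Depth can amplify errors parallel to the signal so strongly that no damping factor controls them. On these networks, the algorithm must be stopped early to guarantee the predicted error.

We have not closed the gap between the constants $1/4$ and $1/2$. Our theorems also do not cover the unperturbed start $r^-=0$ or layer-dependent damping schedules.

## Appendix A: Linearization

Unless stated otherwise, constants $c,C>0$ depend only on $\phi,\nu,d$. For vectors of dimension proportional to $N$, write $|x|=\|x\|/\sqrt N$. Given $\eta>0$, a vector is *sparse* if it has at most $\eta N$ nonzero entries. Let $|x|_\eta$ be the largest value of $|\cdot|$ over restrictions of $x$ to at most $\eta N$ entries.

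### A. Notation

The *nodes* are the nonlinear layers and, if $m=2$, the linear layers between them. A linear node is the identity in the coordinates $V_{\ell-1}z_{\ell-1}=V_\ell^{\mathsf T}z_\ell$. Adjacent nodes are joined by an edge carrying an independent Haar matrix. Each edge has two ends, called *ports*, giving $n=2m(d-1)$ ports.

The reference signal entering a node is rotationally invariant with norm $(1+o(1))\sqrt N$. Its empirical law therefore converges to $\mathcal N(0,1)$, with second moments.

The nominal incoming precisions $\gamma^*$ at the $j$th nonlinear node are $\chi^{j-1}/\varepsilon^2$ (forward) and $\nu\chi^{j-1}/\varepsilon^2$ (backward). Linear nodes preserve precisions. At each port, we record the incoming message as
$$
x=\sqrt{\gamma^*}\,(r-\bar z),\qquad g=\gamma/\gamma^* .
$$
The state is $(x,g)\in\mathbb R^{nN}\times\mathbb R^n$. In this scaling, the constant forward message is zero. The constant backward message, which we call the *data message*, has $|\cdot|\le C$ w.h.p., because $\phi$ is Lipschitz.

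Let $f(x,g)$ collect the scaled, undamped outgoing messages at their emitting ports. Let $\Psi(x,g)$ collect their scaled precisions, indexed by receiving port. Let $\mathcal V$ be the symmetric orthogonal matrix that carries each message across its edge.

Let $X$ be the symmetric matrix that maps the inputs $(u,w)$ of each node to
$$
\tau u+\rho w\ \text{ forward},\qquad \tau w-\rho u\ \text{ backward}.
$$
Here $\tau,\rho$ are diagonal, evaluated at the node's incoming reference signal. They equal $I,0$ at linear nodes. Write $X=X_0+X_1$, where $X_1$ contains the terms $\rho w$. These are the only terms that use the previous iteration. One iteration is then
$$
x_k=(1-\theta)x_{k-1}+\theta\mathcal V(X_0x_k+X_1x_{k-1}+e_k),\tag{7}
$$
where $e_k$ contains the data and the nonlinear terms. Since $\mathcal VX_0$ is nilpotent, this is equivalent to $x_k=Mx_{k-1}+\theta Be_k$, with
$$
M=I+\theta A,\qquad A=(I-\theta\mathcal VX_0)^{-1}(\mathcal VX-I),\qquad B=(I-\theta\mathcal VX_0)^{-1}\mathcal V .
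$$
The norms of $A$ and $B$ are bounded uniformly in $\theta\in[0,1]$. For complex $s\ne-1$, put
$$
\omega_0=\frac{1+\theta s}{1+s},\quad \omega_1=\frac1{1+s},\quad Y=\omega_0X_0+\omega_1X_1,\quad G=(I-\mathcal VY)^{-1}\mathcal V .
$$
Then $s-A=(1+s)(I-\theta\mathcal VX_0)^{-1}(I-\mathcal VY)$, so
$$
(s-A)^{-1}=\frac{I+G(Y-\theta X_0)}{1+s},\qquad (s-A)^{-1}B=\frac G{1+s}.\tag{8}
$$

Let $E$ be the $nN\times n$ isometry whose columns are the normalized reference signals at the ports. Then $\mathcal VE=E\Sigma$, where $\Sigma$ swaps the two ports of each edge. Let $X_i^c=\lim E^{\mathsf T}X_iE$. A superscript $c$ means that $(\mathcal V,X_0,X_1)$ is replaced by $(\Sigma,X_0^c,X_1^c)$. Thus $M^c$ is the iteration matrix of (6).

Finally, define $h_\theta(s)=(|1+\theta s|-1)/\theta$ and $h_0(s)=\operatorname{Re}s$. This function is jointly continuous, and is convex and 1-Lipschitz in $s$.

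### B. The Scalar Belief

At one coordinate of a nonlinear node, write the input as $\bar z+\varepsilon p$ and the output as $\phi(\bar z)+\varepsilon q$. Put $\phi_\varepsilon(p)=(\phi(\bar z+\varepsilon p)-\phi(\bar z))/\varepsilon$. The belief has the form
$$
\exp\Big(-\tfrac{a_1}2(p-u)^2-\tfrac{a_2}2(q-w)^2-\varepsilon^{-1/2}|q-\phi_\varepsilon(p)|\Big).\tag{9}
$$

**Lemma 1.** *Let $(a_1,a_2)$ range over a compact subset of $(0,\infty)^2$. For small $\varepsilon$, each central moment of (9) is bounded uniformly in $\bar z,u,w,\varepsilon$, and the mean is $O(1+|u|+|w|)$. As $\varepsilon\to0$, the moments converge to those of the Gaussian obtained by restricting the first two terms to the line $q=\phi'(\bar z)p$. The convergence is uniform in $\bar z$ and in bounded $u,w$.*

*Proof.* The term $\varepsilon^{-1/2}|q-\phi_\varepsilon(p)|$ is the maximum of two functions whose Hessians have norm $O(\sqrt\varepsilon)$. Hence (9) is uniformly strongly log-concave, which bounds its central moments [18].

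For the convergence, substitute $q=\phi_\varepsilon(p)+\sqrt\varepsilon\,\xi$. Use $|\phi_\varepsilon(p)-\phi'(\bar z)p|\le C\varepsilon p^2$ and the dominating function $e^{-a_1(p-u)^2/2-|\xi|}$. The mean is bounded at $u=w=0$, and its derivatives in $u,w$ are bounded multiples of covariances. ∎

In the Gaussian limit at $g=\mathbf 1$, the means are $\hat p=(1-\sigma)(u+\nu\phi'w)$ and $\hat q=\phi'\hat p$. As $N\to\infty$, the coefficient $\alpha$ tends to $t$ forward and $1-t$ backward. Substituting in (4) and rescaling gives the matrix $X$.

Let $\Psi_0(g)$ be the limiting precision map. At a nonlinear node it emits $\gamma^-(1-t')/t'$ forward and $\gamma^+t'/(1-t')$ backward, where $t'$ is $t$ evaluated at $\nu=\gamma^-/\gamma^+$. In particular, $\Psi_0(\mathbf 1)=\mathbf 1$.

We have $dt/d\log\nu=t(1-t)\mathbb E\tau^2$. By (2), the Jacobian of $\Psi_0$ in logarithmic coordinates is therefore the transition matrix of a *killed walk*. At each node, the walk continues with probability $\mathbb E\tau^2>0$ and reverses with probability $\mathbb E\rho^2$. It is killed on leaving the chain. Every such matrix has spectral radius less than one.

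Let $P$ be this Jacobian at $g=\mathbf 1$. Put $v=(I-P)^{-1}\mathbf 1$ and $\|g\|_*=\max_i|g_i|/v_i$. Since $Pv=v-\mathbf 1$, we have $\|P\|_*<1$.

### C. The Nonlinear Terms

**Lemma 2.** *For any $R_1\ge1$ and $\delta,\eta\in(0,1)$, there is $\delta_1>0$ such that, for all small $\varepsilon$, the following hold w.h.p. throughout the region $|x|\le R_1$, $\|g-\mathbf 1\|_*\le\delta_1$.*

(a) $|f(0,g)|\le C$ *and* $\|\Psi(x,g)-\mathbf 1\|_*\le\delta_1$.

(b) $\|\Psi(x,g)-\Psi(x',g')\|_*\le(1-c)\|g-g'\|_*+(\delta/R_1)|x-x'|$.

(c) $f(x,g)-f(x',g')=X(x-x')+e'+e''$, *where $e''$ is sparse and*
$$
|e'|\le\delta|x-x'|+CR_1\|g-g'\|_*,\qquad |e''|\le C|x-x'|_\eta .
$$

*Part (c) also holds for the belief means, with their own linearizations. All these maps are Lipschitz in the data message on bounded sets.*

*Proof.* Take $\eta'\ll\eta$. Call a coordinate of a node exceptional if one of its inputs, in $x$, $x'$ or the data message, exceeds $CR_1/\sqrt{\eta'}$ in modulus. There are at most $\eta'N$ such coordinates. At the others, the convergence in Lemma 1 is uniform along the segment between the two states.

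Each $\alpha$ is an average of bounded terms, so it is within $O(\eta')+o(1)$ of its Gaussian limit. Here $o(1)$ refers to $N\to\infty$ followed by $\varepsilon\to0$.

The derivatives of the variances in $x$ are third central moments. These are bounded and vanish in the Gaussian limit. Hence $\alpha$ is $(O(\sqrt{\eta'})+o(1))$-Lipschitz in $x$.

The derivatives of the means and variances in $g$ are $O(1+|u|+|w|)$. By Cauchy–Schwarz, $\partial_g\alpha$ is within $O(R_1\sqrt{\eta'})+o(1)$ of its limit. Also, $|\partial_gf|+|\partial_\alpha f|\le CR_1$.

At fixed $\alpha$, the Jacobian of $f$ in $x$ is block diagonal with bounded blocks. Outside the exceptional coordinates, it is within $O(\delta_1+\eta')+o(1)$ of $X$. Now choose $\delta_1$, then $\eta'$, then $\varepsilon$ small, and integrate along the segment. The exceptional blocks give $e''$. Parts (a) and (b) also use $\Psi_0(\mathbf 1)=\mathbf 1$ and $\|P\|_*<1$. The data message is handled like any other input. ∎

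Since $|f|\le C(1+|x|)$, an iteration started within radius $R_1$ stays within radius $CR_1$. We always apply Lemma 2 with this larger radius, and with $\eta/2$ to allow for the two passes. By (a), the precisions stay in the region for every $\theta'$.

Consider two runs with the same data and initial precisions, up to the first time either leaves radius $R_1$. Put $\Delta_k=x_k-x_k'$. By (b) and induction over the updates, their precisions differ by at most $C(\delta/R_1)\max_{j\le k}|\Delta_j|$. Hence
$$
\begin{gathered}
\Delta_k=M\Delta_{k-1}+\theta B(e_k'+e_k''),\qquad e_k''\text{ sparse},\\
|e'_k|\le C\delta\max_{j\le k}|\Delta_j|,\qquad |e''_k|\le C(|\Delta_k|_\eta+|\Delta_{k-1}|_\eta).
\end{gathered}\tag{10}
$$
For a single run, comparison with $x'=0$ shows that in (7)
$$
e_k=e_k'+e_k'',\qquad |e'_k|\le C(1+\delta R_1),\qquad |e''_k|\le C(|x_k|_\eta+|x_{k-1}|_\eta),\tag{11}
$$
again with $e_k''$ sparse.

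## Appendix B: Proof of Theorem 1

The first two derivatives of the estimation functions in $r^\pm$ are multiples of central moments. The derivatives of the means and covariances in $\gamma^\pm$ grow at most linearly in $r^\pm$. Lemma 1 therefore gives the Lipschitz conditions.

Let $s_0\le\phi'\le s_1$ with $s_0>0$, and put $v_0=s_1^2/\gamma^++2\varepsilon^3$. The map (5) satisfies
$$
\frac1{v_0}\le\gamma^+_{\rm out}\le\frac{\gamma^++s_1^2\gamma^-}{s_0^2},\qquad \frac{s_0^2}{v_0+1/\gamma^-}\le\gamma^-_{\rm out}\le s_1^2\gamma^- .
$$
For the lower bounds, condition on $r^+$ and use the best estimators that are affine in $r^-$. Here $\operatorname{Var}(z'\mid r^+)\le v_0$ and $\operatorname{Cov}(z,z'\mid r^+)\ge s_0/\gamma^+$. For the upper bounds, reveal $\xi$ and apply the van Trees inequality, together with $\operatorname{Var}\phi(z)\ge s_0^2\operatorname{Var}z$.

Propagate the first and last bounds from the ends of the chain, and then the other two. This confines every fixed point to a compact box of positive $g$ that does not depend on $\varepsilon$.

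Both messages are equivalent to Gaussian observations. The derivative of the MMSE of one variable in the precision of the observation of either variable is minus their expected squared posterior covariance [17]. By Lemma 1 and bounded convergence, the SE map thus converges to $\Psi_0$ in $C^1$ on the box. It is a contraction near $\mathbf 1$, so it has a stable fixed point $\bar g\to\mathbf 1$. This also gives $\mathcal E\to1-t$.

If $g,g'$ are fixed points, then $\log g-\log g'$ is fixed by the logarithmic Jacobian averaged between them. That matrix is within $o(1)$ of a compact family of killed-walk matrices, none of which has eigenvalue one. Hence $g=g'$. ∎

## Appendix C: Proof of Theorem 2

Let $H_d(\theta)$ be the maximum of $h_\theta$ over the eigenvalues of $A^c$. It is continuous on $[0,1]$, and $\lambda(\theta)=1+\theta H_d(\theta)$. It suffices to show that $H_d>0$ on $[0,1]$ for large $d$. Otherwise, there are $d_i\to\infty$ and $\theta_i\to\theta$ with $H_{d_i}(\theta_i)\le0$.

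Put $\mu=1/(1+\theta s)$, $\Omega=\omega_0^m$ and $a=\Omega T$. After eliminating the linear nodes, the kernel of $I-\Sigma Y^c$ is described by
$$
u_{j+1}=\Omega(Tu_j+\mu\kappa_2w_j),\qquad w_{j-1}=\Omega(Tw_j-\kappa_1u_j),\qquad u_1=w_d=0 .
$$
Eliminating $u_j$ shows that $s$ is an eigenvalue whenever $w_d=0$ in the recursion
$$
w_0=a,\quad w_1=1,\quad w_{j+1}+w_{j-1}=2\Phi w_j,\qquad 2\Phi=a+\frac{1+\kappa\mu\Omega^2}a .\tag{12}
$$
For $\theta>0$, we have $\Omega^{-1}=\theta^{-m}(1-(1-\theta)\mu)^m$, and $h_\theta(s)>0$ means $0<|\mu|<1$.

*Case 1: $\theta^mT>1$.* The numbers $D_j=a^{j-1}w_j$ satisfy $D_0=D_1=1$ and
$$
D_{j+1}-D_j=a^2(D_j-D_{j-1})+\kappa\mu\Omega^2D_j .
$$
They all equal one at $\mu=0$. If $\mu<0$ and $D_1,\dots,D_d\ge0$, then this sequence is strictly decreasing and
$$
D_d\le1-\kappa|\mu|\Omega^2a^{2d-4}.\tag{13}
$$
As $\mu$ decreases from zero, the first $D_j$ to vanish is therefore $D_d$. Choose $\mu_1\in(-1,0)$ with $a>1$ at $(\theta,\mu_1)$. For large $i$, the right side of (13) is negative at $(\theta_i,\mu_1)$. So $D_{d_i}$ has a zero in $[\mu_1,0)$, a contradiction.

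For $\theta=1$ we have $\Omega=1$, and (13) gives $\lambda(1)\ge\kappa T^{2d-4}$. The upper bound on $\lambda(1)$ follows by summing a geometric series in each pass of (6).

*Case 2: $\theta^mT\le1$.* We first find a point with $\Phi=1$, that is, with $(\Omega^{-1}-T)^2=-\kappa\mu$.

If $\theta=0$, take the principal root of $(1+s)^m=T+\mathrm i\sqrt\kappa$. It has $\operatorname{Re}s>0$.

If $\theta>0$, put $\mu=-\zeta^2$ and $q(\zeta)=(\Omega^{-1}-T)/\zeta$. On $|\zeta|=1$,
$$
\frac{\operatorname{Im}q(\zeta)}{\operatorname{Im}\zeta}=
\begin{cases}T-1,&m=1,\\ T-1+4(1/\theta-1)^2(\operatorname{Re}\zeta)^2,&m=2.\end{cases}
$$
This is positive, and $q(1)=-q(-1)>0$. Both properties persist on a slightly smaller circle, which we choose so that $q\ne\sqrt\kappa$ on it. There $q-\sqrt\kappa$ has winding number zero or one. Hence the polynomial $\zeta(q-\sqrt\kappa)$ has a zero inside, which gives $\Phi=1$ at some $|\mu|<1$.

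Use $s$ as the variable if $\theta=0$, and $\mu$ otherwise. The function $\Phi$ is analytic and nonconstant. So there is a nearby point with $h_\theta>0$, $\mu\ne0$, $\Phi'\ne0$ and $\Phi=\cos\psi_0$, where $\psi_0\in(0,\pi)$. Near it, $\psi=\arccos\Phi$ is a local coordinate, uniformly for $\theta_i$ near $\theta$.

By (12), $w_d\sin\psi=\sin d\psi-a\sin(d-1)\psi$. Thus $w_d=0$ exactly when
$$
e^{2\mathrm id\psi}=J(\psi):=\frac{1-ae^{\mathrm i\psi}}{1-ae^{-\mathrm i\psi}} .
$$
The product of the numerator and denominator is $-\kappa\mu\Omega^2\ne0$. Hence $\log J$ is analytic and bounded on a fixed disc around $\psi_0$. Choose an integer $l$ with $\pi l/d$ closest to $\psi_0$. By Rouché's theorem, the equation $\psi=\pi l/d+\log J(\psi)/(2\mathrm id)$ has a solution in that disc for large $d$. This gives $H_{d_i}(\theta_i)>0$, a contradiction. ∎

## Appendix D: Spectrum of the Linearized Iteration

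Condition on the reference signals. The edge matrices remain independent. Each is uniform subject to $Ve=e_+$, where $e,e_+$ are the normalized reference signals at its ports.

We can realize $V$ as a Haar matrix $\tilde V$, independent of the reference signals, followed by the reflection that exchanges $\tilde Ve$ and $e_+$. Since $e_+^{\mathsf T}\tilde Ve\to0$,
$$
V=\tilde V+(e_+-\tilde Ve)(e-\tilde V^{\mathsf T}e_+)^{\mathsf T}+o(1)
$$
in operator norm. A tilde will mean that each $V$ is replaced by $\tilde V$, with $X$ unchanged. With $F=E-\tilde{\mathcal V}E\Sigma$,
$$
\mathcal V=\tilde{\mathcal V}+F\Sigma F^{\mathsf T}+o(1)=\tilde{\mathcal V}(I-FF^{\mathsf T})+o(1).\tag{14}
$$
A *test vector* is a sparse unit vector or a column of $E$, $X_0E$ or $X_1E$.

**Lemma 3.** *For each $\delta>0$ and all small enough $\eta$, the following holds w.h.p. For all $|\omega_0|,|\omega_1|\le1+c$, we have $\|\tilde G\|\le C$, and $|y^{\mathsf T}\tilde Gx|\le\delta$ for all test vectors $x,y$.*

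*Proof.* We use two known results.

(i) For independent normalized GOE matrices, the normalized trace and the operator norm of any fixed polynomial converge to their values at free semicircular variables [10].

(ii) Fix finitely many centered elements, called letters, of freely independent algebras. A reduced word is a product in which consecutive letters come from different algebras. Any linear combination $w$ of reduced words of length at most $k$ satisfies $\|w\|\le C(k+1)^{3/2}\|w\|_2$. This is the scalar-coefficient case of the inequality in [12], summed over lengths.

*The norm bound.* Write the matrix $\tilde V$ between nodes $i$ and $i+1$ as $U_{i+1}U_i^{\mathsf T}$, with independent Haar $U_i$. Conjugation by these matrices turns $\tilde{\mathcal V}$ into $\Sigma\otimes I$. It turns $\tau,\rho$ into continuous functions of $S_i=U_i^{\mathsf T}\operatorname{diag}(\phi'(\bar z))U_i$, where $S_i=I$ at linear nodes.

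The support of $\phi'(Z)$ is a compact interval containing all the slopes, so its quantile function is continuous. As in [11], each $S_i$ is therefore within $o(1)$ in norm of a continuous function of an independent GOE matrix. By (i), traces and norms converge to those of free variables.

A block of $(\tilde{\mathcal V}Y)^k$ is a sum over $k$-step walks between two given ports. A transmission contributes a factor $\tau$, a reversal contributes $\pm\rho$, and the coefficient has modulus at most $(1+c)^k$. In the limit, split each $\tau$ into its mean and a centered part, and expand.

Each $\rho$ is already centered by (2). Between surviving letters the walk moves in a fixed direction, so every resulting word is reduced. The list of surviving nodes and the two end ports determine the walk, so distinct terms are orthogonal. The squared $L^2$ norm of the block is thus at most $(1+c)^{2k}$ times the corresponding entry of $P^k$.

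For small $c$, this decays geometrically. By (ii), some fixed $k_0$ satisfies $\|(\tilde{\mathcal V}Y)^{k_0}\|\le1/2$ w.h.p. The bound is uniform in $\omega_0,\omega_1$, since the matrix is a polynomial in them with bounded coefficients. Hence $\tilde G=\sum_{k\ge0}\tilde{\mathcal V}(Y\tilde{\mathcal V})^k$ converges geometrically.

*The test vectors.* After truncating this series, it suffices to treat finitely many matrices $H=U_iwU_j^{\mathsf T}$. Here $w$ is the word of a walk that leaves node $j$ across an edge and arrives at node $i$. We claim that $\|\mathbb EH\|\to0$.

Multiplying $U_i$ on the left by a diagonal sign matrix leaves $w$ unchanged. So $\mathbb EH$ vanishes if $i\ne j$, and is diagonal if $i=j$. In the latter case, exchanging two rows of $U_i$ changes $S_i$ in norm by the difference of the two slopes. The diagonal of $\mathbb EH$ is therefore a $C$-Lipschitz function of the slope.

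A returning walk contains a reversal, and its first and last surviving letters are not at node $i$. Hence $N^{-1}\operatorname{tr}(\psi(S_i)w)\to0$ for every continuous $\psi$. By Arzelà–Ascoli, the Lipschitz function tends to zero uniformly, which proves the claim.

For fixed bounded $x,y$, the form $y^{\mathsf T}Hx$ is $C$-Lipschitz in the $U_i$. It deviates from its mean by a fixed amount with probability exponentially small in $N$ [18]. (Condition on the determinants; the symmetries above can be taken in $SO(N)$.) Taking a $1/4$-net on each sparse support gives $\exp(O(\eta\log(1/\eta))N)$ vectors. For small $\eta$, a union bound finishes the proof. ∎

Fix $S\ge2$ larger than twice the norms of $A$, $\tilde A$ and $A^c$, for all $\theta$.

**Lemma 4.** *Fix $\iota,\delta>0$ and take $\eta$ small. Let $h\in[\iota,S]$ and $\Lambda=1+\theta h$. Suppose $A^c$ has no eigenvalue with $|h_\theta-h|<2\iota$. Let $\Pi$ and $\Pi^c$ be the spectral projections of $A$ and $A^c$ for $h_\theta>h$. Put*
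$$
\Gamma_k=M^k(I-\Pi)\quad(k\ge0),\qquad \Gamma_k=-M^k\Pi\quad(k<0),
$$
*with inverses taken on the range of $\Pi$. The following hold w.h.p., with constants that may depend on $\iota$ but not on $\theta$ or $\delta$.*

(a) $\|\Gamma_k\|\le C\Lambda^ke^{-c\theta|k|}$, *and* $E^{\mathsf T}\Pi E=\Pi^c+o(1)$.

(b) $|y^{\mathsf T}\Gamma_kBx|\le C\delta\Lambda^ke^{-c\theta|k|}$ *for test vectors $y$ and sparse unit $x$.*

(c) *For $k\ge0$,* $\|\tilde M^k\|\le Ce^{-c\theta k}$. *Also* $|y^{\mathsf T}\tilde M^k\tilde Bx|\le C\delta e^{-c\theta k}$ *if $y$ is a sparse unit vector and $x$ is a sparse unit vector or a column of $F$.*

*Proof.* We have
$$
|1+s|^2-|1+\theta s|^2=(1-\theta)\big(2\operatorname{Re}s+(1+\theta)|s|^2\big).
$$
So $|\omega_0|,|\omega_1|\le1$ if $h_\theta(s)\ge0$ or $|s|\ge2$. If $h_\theta(s)\ge-c'$ with $c'$ small, they are at most $1+O(c')$.

Consider the circle $|s|=S$ and the band $|h_\theta-h|\le\iota$ inside it. These sets stay a fixed distance from the spectrum of the $n\times n$ matrix $A^c$. So $G^c$ is bounded there, by Cramer's rule and (8).

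Using $(I+\tilde GY)\tilde{\mathcal V}=\tilde G$, put
$$
Q=(I+\tilde GY)F=E+\tilde G(YE-E\Sigma).
$$
Lemma 3, together with $\tilde{\mathcal V}Y\tilde G=\tilde G-\tilde{\mathcal V}$, gives $F^{\mathsf T}YQ=Y^c+o(1)$. The Woodbury identity applied to (14) now shows that $G$ exists and
$$
G=\tilde G+QG^cQ^{\mathsf T}+o(1).
$$
Thus $G$ is bounded, and $y^{\mathsf T}Gx=y^{\mathsf T}EG^cE^{\mathsf T}x+O(\delta)$ for test vectors. The error is $o(1)$ when both are among the finitely many columns. For sparse unit $x$, we have $\|E^{\mathsf T}x\|\le\delta$ once $\eta$ is small, since the reference signals converge with second moments.

Insert these bounds in (8). Integrate $(1+\theta s)^k(s-A)^{-1}$ around
$$
\{|s|\le S,\ h_\theta\le h-\iota\}\quad\text{and}\quad\{|s|\le S,\ h_\theta\ge h+\iota\},
$$
for the ranges of $I-\Pi$ and $\Pi$, respectively. By convexity of $h_\theta$, each contour has length at most $4\pi S$. Since $|1+\theta s|=1+\theta h_\theta(s)$, this proves (a) and (b).

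For (c), integrate the resolvent of $\tilde A$ around $\{|s|\le S,\ h_\theta\le-c'\}$. Use Lemma 3 and $\tilde GF=-Q\Sigma$. ∎

## Appendix E: Proof of Theorem 3

By Theorem 2, $H_d(\theta)\ge c_d$. Fix $\beta_1\in(1/(2\beta),1)$. Since $A^c$ has only $n$ eigenvalues, we can choose $h\in(\beta_1H_d(\theta),H_d(\theta))$ satisfying the hypothesis of Lemma 4, with $\iota$ independent of $\theta$. By concavity, $\log\Lambda\ge\beta_1\log\lambda(\theta)$. Hence
$$
K=\lfloor\beta\log N/\log\lambda(\theta)\rfloor\quad\text{satisfies}\quad \sqrt N\Lambda^{-K}\to0 .
$$
We take $R_1$ large, then $\delta$ small, then $\eta$ from Lemma 4 and $\varepsilon$ from Lemma 2. No choice depends on $\theta$ or $\theta'$. The matched start has $|x_0|\le C$ w.h.p., and $\|\bar g-\mathbf 1\|_*\le\delta_1$ for small $\varepsilon$.

*Step 1: an unstable direction.* Take a unit left eigenvector of $A^c$ whose eigenvalue $s$ has $h_\theta(s)>h$. The block of $A^c$ from forward messages to forward messages is triangular with diagonal $-1$, and $|1+s|\ge1$. So the forward part of the eigenvector is bounded by a constant times its backward part. Some coordinate vector $v\in\mathbb R^n$ of a backward message therefore satisfies $\|\Pi^cv\|\ge c$.

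*Step 2: nearby runs separate.* Suppose two runs have $\Delta_0$ parallel to $Ev$, and both satisfy $|x_k|\le R_1$ for $k\le K$. Solving (10) forward on the range of $I-\Pi$ and backward on the range of $\Pi$ gives
$$
\Delta_k=\Gamma_k\Delta_0+M^{k-K}\Pi\Delta_K+\theta\sum_{j=1}^K\Gamma_{k-j}B(e_j'+e_j'').\tag{15}
$$
Define
$$
\mathsf a=\max_k\Lambda^{-k}|\Delta_k|,\qquad \mathsf b=\max_k\Lambda^{-k}|\Delta_k|_\eta,\qquad \mathsf e=|\Delta_0|+\Lambda^{-K}|\Delta_K| .
$$
Since $\theta\sum_ke^{-c\theta|k|}\le C$, Lemma 4(a),(b) give
$$
\mathsf a\le C(\mathsf e+\delta\mathsf a+\mathsf b),\qquad \mathsf b\le C(\mathsf e+\delta\mathsf a+\delta\mathsf b).\tag{16}
$$
For small $\delta$, it follows that $\mathsf a+\mathsf b\le C\mathsf e$. Set $k=0$ in (15), subtract $\Gamma_0\Delta_0$ and apply $E^{\mathsf T}$. By Step 1 and Lemma 4,
$$
c|\Delta_0|\le\|E^{\mathsf T}\Pi\Delta_0\|/\sqrt N\le C\Lambda^{-K}|\Delta_K|+C\delta\mathsf e .
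$$
For small $\delta$, we conclude that $|\Delta_0|\le C\Lambda^{-K}|\Delta_K|\le CR_1\Lambda^{-K}$.

*Step 3: the messages escape.* The high-probability events in Lemmas 2 and 4 do not involve the initial noise. Condition on everything except the component of the scaled initial noise along the unit vector $Ev$. This component is Gaussian with variance close to one.

By Step 2, the values of this component for which the run stays within radius $R_1$ form a set of diameter at most $CR_1\sqrt N\Lambda^{-K}\to0$. So w.h.p. there is a first time $K'\le K$ with $|x_{K'}|>R_1$.

*Step 4: the messages are not concentrated on few coordinates.* By (7), (11) and (14), for $k\le K'$,
$$
x_k=\tilde Mx_{k-1}+\theta\tilde B(e'_k+e''_k+Fp_k).
$$
Here $\|p_k\|\le CR_1\sqrt N$, $|e_k''|\le CR_1$, and the $o(1)$ term is absorbed in $e'_k$. Lemma 4(c) gives $|x_k|_\eta\le C(1+\delta R_1)$. By (11), $|e_k|\le C(1+\delta R_1)$ as well.

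*Step 5: the input estimate is large.* Suppose $\mathrm{MSE}_k\le R$ for all $1\le k\le K'$. Call a sequence *negligible* if its largest norm for $k\le K'$, divided by $R_1$, can be made arbitrarily small by taking $R_1$ large and $\delta$ small, uniformly in $\theta$. The terms $e_k$ and the initial state are negligible.

By Lemma 2(c) and Step 4, $W_1\hat z_{k0}$ equals $\sqrt{\sigma(1-\sigma)}$ times the backward input of the first node, up to a negligible term. This factor is bounded below, so that input is negligible. The forward input of the first node is zero.

Each message obeys $a_k=(1-\theta)a_{k-1}+\theta(y_k+\text{negligible})$, where $y_k$ is its linear driving term in (7). If $y_k$ is negligible, so is $a_k$.

For backward messages, the converse also holds. Their driving terms depend only on $x_k$, so $|y_k-y_{k-1}|\le C\theta R_1$. For $\zeta\in(0,1)$, sum the recursion over the last $\lceil\zeta/\theta\rceil$ steps. If fewer steps are available, compare $y_k$ with $y_0$. In either case,
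$$
|y_k|\le C\zeta R_1+(1+2/\zeta)\max_j|a_j|+\text{negligible}.
$$
Since $\zeta$ is arbitrary, the converse follows.

Now suppose both inputs of a node are negligible. Its forward output $u$ is then negligible. By the converse, so is the backward driving term $\tau w-\rho u$ of the next node. Since $\tau$ is bounded below, that node's backward input $w$ is negligible. By induction, all of $x_k$ is negligible, contradicting $|x_{K'}|>R_1$. ∎

## Appendix F: Proof of Theorem 4

Let $K=\lfloor\beta\log N/\log\lambda(1)\rfloor$ and $\varsigma=N^{-1/4}$. We construct a sequence with i.i.d. coordinates that follows the SE exactly and the algorithm approximately. Factors $N^{o(1)}$ may depend on $\varepsilon$.

*Step 1: a scalar process.* Run the algorithm on scalar random variables, with $\gamma$ and $\alpha$ at their fixed-point values. On each edge, let $Q^0$ and $P^0$ be the signal at the upstream and downstream ports. Let $Q_k^\pm$ and $P_k^\pm$ be the messages there minus the signal.

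The nodes produce $Q^0$, $Q_k^+$ and $P_k^-$. Define $(P^0,P_1^+,\dots,P_k^+)$ to be centered Gaussian with the second moments of $(Q^0,Q_1^+,\dots,Q_k^+)$. Define $(Q_1^-,\dots,Q_k^-)$ to be centered Gaussian with the second moments of $(P_1^-,\dots,P_k^-)$. These Gaussian families are mutually independent, and each new member is generated from one fresh standard normal variable. The initial error $Q_0^-$ is an independent $\mathcal N(0,1/\bar\gamma^-)$ variable.

Before a message crosses an edge, we perturb it. Let $O$ be the part of $Q_k^+$ orthogonal to $Q^0$ in $L^2$, or let $O=P_k^-$. Replace $O$ by $\sqrt{1-\varsigma^2}\,O+\varsigma\|O\|_2Z'$, with $Z'$ a fresh standard normal variable.

If the inputs of a node have the fixed-point law, then (4) and the orthogonality property of posterior means give
$$
\begin{gathered}
\mathbb E(Q_k^+)^2=-\mathbb EQ_k^+Q^0=1/\bar\gamma^+,\qquad \mathbb E(P_k^-)^2=1/\bar\gamma^-,\\
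\mathbb EQ_k^+Q_{k-1}^-=\mathbb EP_k^-P^0=\mathbb EP_k^-P_k^+=0 .
\end{gathered}
$$
The perturbation preserves these identities. By induction, every node sees the fixed-point law at every step.

The variable $Q_k^+$ depends on the Gaussian family $(Q_j^-)$ only through $Q_{k-1}^-$, so it is orthogonal to the whole family. Likewise, $P_k^-$ is orthogonal to $P^0$ and every $P_j^+$. Hence the time-ordered lists
$$
(Q^0,Q_1^+,Q_1^-,\dots,Q_K^+,Q_K^-),\qquad (P^0,P_1^+,P_1^-,\dots,P_K^+,P_K^-)
$$
have the same second-moment matrix. For small $\varepsilon$, each $\|O\|_2$ is positive and independent of $k$. The smallest eigenvalue of the matrix is therefore at least a constant times $\varsigma^2$.

*Step 2: coupling to Haar matrices.* Take $N$ independent copies of the process. On each edge, whiten both lists by their common Cholesky factor, obtaining two $N\times(2K+1)$ matrices. At each time, one of the two new columns is a fresh standard Gaussian vector, and the other is already determined.

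Apply Gram–Schmidt to both matrices. Let $V$ map the first frame to the second, and choose it uniformly on the complement. This is sequential sampling of a Haar matrix along adaptively chosen directions [15]. The edge matrices are therefore independent Haar matrices, independent of the input, bias and noises.

Each whitened variable has unit $L^2$ norm and $L^p$ norm $O(\sqrt K/\varsigma)$ for every fixed $p$. By Hölder's inequality with large $p$, its fourth moment is at most $\varsigma^{-2}N^{o(1)}$. By Chebyshev's inequality, both normalized Gram matrices are w.h.p. within
$$
r_N=N^{-1/2+o(1)}\varsigma^{-1}=N^{-1/4+o(1)}
$$
of the identity. Both matrices, divided by $\sqrt N$, are then within $r_N$ of their orthonormalizations. So $|VQ-P|\le r_N$ for every pair of corresponding vectors, after adjusting the $o(1)$.

*Step 3: comparison.* Build the true network and matched start from these matrices and the same input, bias and noises. The sampled signals, data message and initial backward messages differ from the true ones by $O(r_N)$. The empirical coefficients $\alpha$ are within $N^{-1/2+o(1)}$ of their fixed-point values, and the perturbations have size $O(\varsigma)$.

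Thus the scaled sampled messages $x'_k$, with precisions $\bar g$, satisfy the true updates up to errors $O(r_N)$. They also satisfy $|x_k'|\le C$, with $C$ independent of $\varepsilon$. Take $R_1>C+1$ and put $\Delta_k=x_k-x_k'$. Until the true run leaves radius $R_1$, (10) holds with an additional $O(r_N)$ in $e_k'$.

Choose $\Lambda$ slightly larger than $\lambda(1)$, so that $\Lambda^Kr_N\to0$. This is possible because $\beta<1/4$. The proof of Lemma 4 then applies on the whole region $h_1\ge h-\iota$, so $\Pi=0$. Inequalities (16) hold with $\mathsf e=O(r_N)$, and give
$$
|\Delta_k|=O(\Lambda^kr_N)\to0\qquad\text{uniformly in }k\le K .
$$
In particular, the true run never leaves radius $R_1$ before time $K$. By Lemma 2, its input estimate is within $o(1)$ of the sampled one. The sampled MSE is an average of i.i.d. terms with mean $\mathcal E$ and bounded variance. Chebyshev's inequality and a union bound over the $O(\log N)$ iterations complete the proof. ∎
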